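# The round complexity of the dual approach to federated optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual approach to federated optimization, the server sends each client a linear perturbation of its loss and receives the minimizer. We ask how many rounds *any* such method needs with $N$ clients in dimension $d$, when the condition number and the inverse accuracy are polynomial in $Nd$. With gradients, $\widetilde O(d)$ rounds suffice for every $N$. We prove that every deterministic dual method needs $\Omega(d\min\{N,\sqrt d/\log d\})$ rounds, even with full participation. For $N\le\sqrt d/\log d$, this is matched up to one logarithm by a greedy method that contacts a single client per round. Thus, in the worst case, running the clients in parallel saves essentially nothing. Randomization does not close the gap with gradient methods. For $N\ge d^3$ and $\tau$ random clients per round, every randomized dual method needs $\Omega((N/\tau)\,d^{4/3}/\sqrt{\log d})$ rounds.

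## 1 Introduction

In federated optimization, a server coordinates $N$ clients, each with a private convex loss, in order to solve

$$\min_{w\in\mathbb R^d}\ F(w):=\sum_{i=1}^N f_i(w).\tag{P}$$

Fan, Fang and Friedlander [1] approach this problem through its dual. In their method, FedDCD, a participating client is given a vector $y$ and minimizes $f_i-\langle y,\cdot\rangle$. The same interface underlies Dantzig–Wolfe decomposition [2], Lagrangian relaxation and coordination by prices. Its standard justification is that the dual objective separates, so the clients can work in parallel.

With $\tau$ random clients per round and condition number $\kappa$, accelerated FedDCD needs $O((N/\tau)\sqrt\kappa\log(1/\epsilon))$ rounds. Its authors ask whether this can be improved, and they suggest greedy client selection as an alternative to sampling. Both questions concern the limits of the interface itself.

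When the dimension is unrestricted, a short direct-sum argument shows that their rate is optimal among dual span methods (Proposition 5.1). The harder case is a fixed dimension, where cutting-plane methods remove the polynomial dependence on $\kappa$. The primal problem has $d$ variables and can be solved in $\widetilde O(d)$ rounds of gradients. The dual has $(N-1)d$ variables, but each client sees only $d$ of them, and one round returns $N$ cutting planes. One might therefore expect $\widetilde O(d)$ rounds in the dual too. This is false.

The contributions are as follows.

1. **Separability does not save rounds.** For $N\le\sqrt d/\log d$, deterministic dual methods need $\Omega(Nd)$ rounds, which is tight up to one logarithm. They must make $\Omega(d)$ calls to one client, then $\Omega(d)$ calls to the next, and so on (Theorem 5.2).
2. **Randomized dual methods are also polynomially slower than gradient methods.** We prove a lower bound with exponent $4/3$ in the dimension (Theorem 5.4).
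3. **Choosing clients helps by a polynomial factor.** A greedy rule needs $\widetilde O(Nd)$ calls in total (Theorem 4.1). In the respective ranges of $N$, a deterministic method with a preset schedule needs $\Omega(N^2d)$ calls, and uniform sampling needs $\widetilde\Omega(Nd^{4/3})$ participations.

| Dual methods | Participation | Lower bound | Upper bound |
|---|---|---|---|
| deterministic, $N\le\sqrt d/\log d$ | all clients | $\Omega(Nd)$ | $O(Nd\log d)$ |
| same | one chosen client | $\Omega(Nd)$ | $O(Nd\log d)$ |
| same | $\tau$ clients, best preset schedule | $\Omega(N^2d/\tau)$ | $O((N^2d/\tau)\log d)$ |
| randomized, $N\ge d^3$ | $\tau$ random clients | $\widetilde\Omega((N/\tau)d^{4/3})$ | $\widetilde O((N/\tau)d^2)$ |

*Table 1. Numbers of rounds at polynomial conditioning and accuracy. Gradient methods need $\widetilde O((N/\tau)d)$ rounds with $\tau$ clients per round.*

These bounds concern methods that access the losses only through the dual interface. They do not restrict clients that also report gradients at prescribed points.

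## 2 Related work

FedDCD builds on the coordinate method of Necoara, Nesterov and Glineur [3]. With gradient access, accelerated variance reduction needs $O((N/\tau+\sqrt\kappa+\sqrt{N\kappa}/\tau)\log(1/\epsilon))$ minibatch iterations [4]. The standard lower bounds for finite sums and distributed optimization [5, 6, 7] spend a new dimension on each step. Under full participation they cannot give more than $d$ rounds.

In fixed dimension, the center-of-gravity method needs $O(d\log(1/\epsilon))$ gradients, and this is optimal for general convex functions [8]. Applied to the dual, it gives $\widetilde O(Nd)$ rounds. Alternatively, every client can simulate one gradient by $\widetilde O(d)$ dual calls [9], which gives $\widetilde O(d^2)$ rounds. To our knowledge, no lower bound polynomially larger than $d$ was known at polynomial accuracy.

The closest work is by Dong, Jiang, Lee, Padmanabhan and Ye [10]. They minimize a sum of functions of $d_i$ variables each with $\widetilde O(\sum_i d_i)$ sequential oracle calls, using inner and outer approximations. The call bound of Theorem 4.1 is essentially theirs. We give a short version for (P) with an explicit greedy rule. Our main result shows that these calls cannot be parallelized deterministically.

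The lower bounds borrow several ideas:

- Chains of hidden directions and shielding functions come from parallel convex optimization [11, 12].
- Our lock is a smoothed variant of the hidden point in a cube from [8].
- Answering like a ball and later committing to a polytope comes from lower bounds for volume computation [13].
- The randomized construction is a convex form of pointer chasing [14].

The new step is to force *each* link of a long chain to cost $\Omega(d)$ calls, while all links reuse the same coordinates and the conditioning stays polynomial.

## 3 Problem formulation

Let $N\ge2$, and let $f_i^*$ be the convex conjugate of $f_i$. The dual of (P) is

$$\min_{y_1,\dots,y_N\in\mathbb R^d}\ G(y):=\sum_{i=1}^N f_i^*(y_i)\quad\text{subject to}\quad\sum_{i=1}^N y_i=0.\tag{D}$$

Under the assumption below, both problems have unique solutions. They satisfy $w^*=\nabla f_i^*(y_i^*)$ for every $i$, and $G(y^*)=-F(w^*)$.

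### 3.1 Assumptions and notations

We collect the strong convexity, smoothness and heterogeneity conditions of [1] in one parameter.

**Assumption 3.1 (Scale).** An instance has *scale* $D\ge2$ if each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth with $1/D\le\alpha\le\beta\le D$, and if $\|w^*\|\le D$ and $\|y_i^*\|\le D$ for all $i$. A method *solves* the instance if its output $w$ satisfies $\|w-w^*\|\le1/D$.

**Definition 3.2 (Dual method).** A *call* to client $i$ at $y\in\mathbb R^d$ returns $f_i^*(y)$ and
$$\nabla f_i^*(y)=\arg\min_w\{f_i(w)-\langle y,w\rangle\}.$$
A *dual method* accesses the losses only through calls. Its queries and output may be arbitrary functions of all earlier answers. In one *round*, each participating client receives at most one call.

Under *random participation*, each round's participants are a fresh, uniformly random set of $\tau$ clients. We write $\kappa=\beta/\alpha$ and $[n]=\{1,\dots,n\}$. Logarithms are natural.

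## 4 Greedy dual cutting planes

A call at $y$ supplies two affine minorants:
$$f_i^*\ge f_i^*(y)+\langle\nabla f_i^*(y),\cdot-y\rangle,\qquad f_i\ge\langle y,\cdot\rangle-f_i^*(y).$$
Let $\hat g_i\le f_i^*$ and $\hat f_i\le f_i$ be the maxima of the minorants collected so far. Put $\hat G(y)=\sum_i\hat g_i(y_i)$ and $\hat F=\sum_i\hat f_i$, and define
$$Y=\Big\{y:\sum_iy_i=0,\ \|y\|\le2\sqrt N D\Big\},\qquad W=\{w:\|w\|\le2D\}.$$

**Algorithm 1.** Call each client at $0$, and set $\lambda=1/(ND^3)$.

1. Let $\bar y$ and $\bar w$ be the means of the densities proportional to $e^{-\lambda\hat G}$ on $Y$ and $e^{-\lambda\hat F}$ on $W$.
2. Compute $c_i=\langle\bar y_i,\bar w\rangle-\hat g_i(\bar y_i)-\hat f_i(\bar w)$ for every $i$.
3. If $\max_ic_i\ge40d/\lambda$, call a maximizing client $i$ at $\bar y_i$ and return to step 1.
4. Otherwise, if $\lambda<82NdD^3$, double $\lambda$ and return to step 1.
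5. Output a Lagrange multiplier of the constraint $\sum_iy_i=0$ in $\min_Y\hat G$.

The server selects the client whose two models most violate the Fenchel–Young inequality. It needs no communication to do so.

**Theorem 4.1 (Complexity of the greedy rule).** Algorithm 1 solves every instance of scale $D$ with $O(Nd\log(NdD))$ calls.

Under a cyclic schedule, waiting for the selected client costs at most $\lceil N/\tau\rceil$ rounds per call. This gives the third upper bound in Table 1.

## 5 Complexity lower bounds

### 5.1 Unrestricted dimension

A *dual span method* keeps its queries and output in the span of the vectors returned so far. FedDCD and accelerated FedDCD are examples.

**Proposition 5.1.** For $0<\alpha<\beta$, there are $\alpha$-strongly convex, $\beta$-smooth losses on a Hilbert space for which any dual span method, after $T$ rounds with $\tau$ arbitrarily selected clients per round, has
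$$\|w-w^*\|\ge\exp\Big(-\frac{\tau T}{N}\sqrt{\frac8{\kappa-1}}\Big)\|w^*\|.$$

So no dual span method improves on the rate of accelerated FedDCD by more than a constant factor.

### 5.2 Deterministic methods

Below, $d_0$ is a sufficiently large absolute constant and $q=\lfloor d/50\rfloor$.

**Theorem 5.2 (Main theorem).** Let $d\ge d_0$, $D\ge4Nd^5$ and
$$K=\min\Big\{N-1,\ \Big\lfloor\frac{\sqrt d}{4000\log d}\Big\rfloor\Big\}.$$
Fix distinct clients $i_1,\dots,i_K$. Suppose a deterministic dual method solves every instance of scale $D$ with at most $d^2$ calls per client. Then, on some instance, its sequence of called clients contains the subsequence
$$\underbrace{i_1,\dots,i_1}_{q},\ \underbrace{i_2,\dots,i_2}_{q},\ \dots,\ \underbrace{i_K,\dots,i_K}_{q}.$$

**Corollary 5.3.** For these parameters, consider any deterministic dual method that solves every instance of scale $D$.

(a) In the worst case it needs at least $K(q-1)=\Omega(d\min\{N,\sqrt d/\log d\})$ rounds, even with full participation.

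(b) If its sequence of called clients is fixed in advance, it needs at least $qK(K+1)/2$ calls.

The hard instance is a relay. Each client converts one secret direction into the next. Until its incoming direction is known, the client's answers reveal nothing. After that, a lock that takes $\Omega(d)$ calls to open conceals the outgoing direction.

Convexity forces each concealment to weaken the relayed signal. Losing a constant fraction per client would require exponentially small accuracy. Our construction loses only $O(\log d/\sqrt d)$ per client.

### 5.3 Randomized methods under random participation

The instance of Theorem 5.2 depends on the method's queries. With more clients, a fixed distribution of instances is hard for every method.

**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. For $d\ge d_0$, $N\ge d^3$ and $D\ge4Nd^5$, there is a distribution over instances of scale $D$ such that, for every $\tau\in[N]$, any randomized dual method that runs for at most
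$$c\,\frac N\tau\,\frac{d^{4/3}}{\sqrt{\log d}}$$
rounds under random participation solves the instance with probability at most $1/10$.

This includes full participation, $\tau=N$.

## 6 Conclusion and future directions

For $N\le\sqrt d/\log d$, the deterministic round complexity of the dual approach is $\widetilde\Theta(Nd)$. Up to logarithms, this is $N$ times the cost with gradients. What reduces the total work is the choice of which client to call.

Our bounds are not tight in two regimes. For larger $N$, the deterministic complexity with full participation lies between $\widetilde\Omega(d^{3/2})$ and $\widetilde O(d^2)$. For randomized methods with many clients, the exponent lies between $4/3$ and $2$, and we do not know whether $\Omega(Nd)$ persists for small $N$.

## A Structure of the appendix

Appendix B proves three lemmas shared by the two constructions. Appendix C proves Theorem 5.2 and Corollary 5.3, and Appendix D proves Theorem 5.4. Appendix E proves Theorem 4.1 and Proposition 5.1.

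## B Preliminaries and lemmas

Both constructions use blocks of dimension $b$, where $\lfloor\sqrt d\rfloor\le b\le d^{2/3}$, and one block $U$ of dimension $m\ge d/2$. Set
$$L=\sqrt{40\log d},\qquad\delta=L/\sqrt b,\qquad\theta=3\delta^2,\qquad\eta=1/(Nd^5).$$
For large $d$, the number $\delta$ is small and $\theta\ge6/d$. Let $\Gamma$ consist of $m$ equally spaced points from $-1$ to $1$.

For a uniform unit vector $v\in\mathbb R^k$ and fixed $y$, the spherical cap bound is
$$\Pr\big[|\langle v,y\rangle|>r\|y\|/\sqrt k\big]\le2e^{-r^2/2}.\tag{1}$$
At $r=L$, the right side equals $2d^{-20}$.

Say that $y\in\mathbb R^b$ *misses* a unit vector $v$ if $|\langle v,y\rangle|\le\delta\|y\|$. Let $B\subset\mathbb R^b$ be the centered ball of radius $\delta$, and let $B(v)=\operatorname{conv}(B\cup\{v\})$. If $y$ misses $v$, then
$$\operatorname{proj}_{\mathbb Ry}B(v)\subseteq B,\qquad|\langle v,x\rangle|\le\delta^2\quad\text{for }x\in B\cap\mathbb Ry.\tag{2}$$

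We specify a client by a *pair* $(\mathcal S,\phi)$, consisting of a nonempty closed convex set and a finite convex function $\phi\ge0$. Its loss is defined through
$$f^*(y)=\min_{z\in\mathcal S}\Big\{\phi(z)+\frac{\|y-z\|^2}{2\eta}\Big\}+\frac\eta2\|y\|^2.\tag{3}$$
This function is $\eta$-strongly convex and $(\eta+1/\eta)$-smooth. Hence $f$ is $(\eta/2)$-strongly convex and $(1/\eta)$-smooth. Call the minimizer $z$ in (3) the *response* to $y$. Since $\nabla f^*(y)=(y-z)/\eta+\eta y$, the answer to a call is determined by $z$ and $\phi(z)$.

**Lemma B.1 (Hiding).** Let $(\mathcal S,\phi)$ and $(\mathcal S',\phi')$ be pairs. Let $\pi$ be an orthogonal projection with
$$\pi y=y,\qquad\pi(\mathcal S\cup\mathcal S')\subseteq\mathcal S,\qquad\phi\circ\pi=\phi\le\phi'.$$
Then the response $z$ of $(\mathcal S,\phi)$ to $y$ satisfies $\pi z=z$. If also $z\in\mathcal S'$ and $\phi'(z)=\phi(z)$, the two pairs give the same answer at $y$.

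*Proof.* Replacing $z$ by $\pi z$ preserves feasibility and does not increase the objective in (3). By uniqueness, $\pi z=z$. For $z'\in\mathcal S'$,
$$\phi'(z')+\frac{\|y-z'\|^2}{2\eta}\ge\phi(\pi z')+\frac{\|y-\pi z'\|^2}{2\eta}\ge\phi(z)+\frac{\|y-z\|^2}{2\eta}.$$
Under the additional hypotheses, equality holds at $z'=z$. ∎

**Lemma B.2 (Lock).** Fix a set $\mathcal S$ as above, linear functionals $t,u_1,\dots,u_m$ of norm one, and a $6$-Lipschitz affine function $\ell$. For $s\in\Gamma^m$, put
$$\phi_s=\max\{0,\ \|u-ts\|_\infty-\ell\}.$$
Assume that $\phi_s(z)=0$ for all $s$ whenever $z\in\mathcal S$ and $t(z)\le\theta$. Draw $s$ uniformly, and make at most $q$ adaptive calls to $(\mathcal S,\phi_s)$. With probability at least $1-2e^{-d/250}$, every response satisfies
$$t\le\theta\quad\text{or}\quad\|u-ts\|_\infty\ge t/3.\tag{4}$$

*Proof.* **Locality.** For a query $y$, let $z^0=\operatorname{proj}_{\mathcal S}y$ and $t^0=t(z^0)$. If $t^0\le\theta$, the response is $z^0$ whatever $s$ is, and (4) holds.

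Otherwise put $\omega=u(z^0)/t^0$. The function $\phi_s$ is $8$-Lipschitz, and the response satisfies $z=\operatorname{proj}_{\mathcal S}(y-\eta g)$ for some $g\in\partial\phi_s(z)$. So $z$ lies within $8\eta$ of $z^0$. Throughout that ball, $|u_k-ts_k|$ differs from $t^0|\omega_k-s_k|$ by at most $16\eta$. This has two consequences.

- Since $32\eta/\theta\le1/m$, the answer is determined by those $(k,s_k)$ with $|\omega_k-s_k|\ge\|\omega-s\|_\infty-1/m$.
- If $\|\omega-s\|_\infty\ge1/2$, then (4) holds, because $t^0/2-16\eta\ge(t^0+8\eta)/3$.

**Exposing $s$.** View $[m]\times\Gamma$ as a table of covered cells, with one marked cell $(k,s_k)$ in each row. For a query with $t^0>\theta$, give cell $(k,a)$ the score $|\omega_k-a|$. Perform two scans, always skipping uncovered cells and rows whose mark is already known.

1. Uncover cells in order of decreasing score until a mark appears. Let $\sigma$ be its score.
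2. Uncover the remaining cells of score at least $\sigma-1/m$.

If all marks are already known, do nothing. Since $\sigma\le\|\omega-s\|_\infty$, the uncovered cells determine the answer. Conditionally on the history, each unknown mark is therefore uniform among the covered cells of its row.

**Few cells are uncovered.** Each cell in a first scan is marked with conditional probability at least $1/m$. By the Chernoff bound, the first scans together uncover at most $2qm$ cells, except with probability $e^{-q/4}$. A second scan uncovers at most two cells per row, since their scores lie in $[\sigma-1/m,\sigma]$ and the spacing of $\Gamma$ exceeds $1/m$. The total is then at most $4qm<m^2/6$.

**Violating (4) requires many cells.** By deferred decisions, we may draw independent uniform $J_k\in[m]$ and declare the $J_k$-th cell uncovered in row $k$ to be its mark. By Hoeffding's inequality, at least half of the $J_k$ are at least $m/3$, except with probability $e^{-m/18}$.

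Suppose some query has $\|\omega-s\|_\infty<1/2$. After its scans, each row either has a known mark or has all its cells of score at least $1/2$ uncovered. Every row contains at least $m/3$ such cells. The number of uncovered cells is thus at least $\sum_k\min\{J_k,m/3\}\ge m^2/6$, a contradiction. ∎

**Lemma B.3 (The optimum).** Suppose the pairs $(\mathcal S_i,\phi_i)$ admit a *planted solution*: points $z_i^\circ\in\mathcal S_i$ with $\phi_i(z_i^\circ)=0$, $\sum_iz_i^\circ=0$ and $\sum_i\|z_i^\circ\|^2\le d^4$. Then the instance has scale $D$ for every $D\ge4/\eta$, and the responses $z_i$ to $y_i^*$ satisfy
$$\phi_i(z_i)\le1/d,\qquad\Big\|\sum_iz_i\Big\|\le1/d.\tag{5}$$
Suppose further that one client, the *hub*, has $\phi=0$ and a set that leaves a block $X\cong\mathbb R^b$ unconstrained. Let $g$ be the $X$-block of its response. If $\|g\|\le2$ and $\langle v,g\rangle\ge1/2$ for a unit vector $v$, then no output whose $X$-block misses $v$ solves the instance.

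*Proof.* We have $G(y^*)\le G(z^\circ)\le\eta d^4/2$, and all terms in (3) are nonnegative. Hence
$$\|y^*\|\le d^2,\qquad\|y^*-z\|\le\eta d^2,\qquad\phi_i(z_i)\le\eta d^4/2.$$
Together with $\sum_iy_i^*=0$, these give (5). They also give $\|w^*\|=\|\nabla f_i^*(y_i^*)\|\le2d^2$, so the scale is as claimed.

The hub's gradient shows that $w_X^*=\eta g$. If $\|w-w^*\|\le1/D\le\eta/4$, then $\langle v,w_X\rangle\ge\eta/4$ and $\|w_X\|\le9\eta/4$. Since $\delta<1/9$, the block $w_X$ does not miss $v$. ∎

## C Lower bound for deterministic methods

### Proof of Theorem 5.2

Relabel the prescribed clients as $1,\dots,K$, and choose another client as the hub. Take $b=\lfloor\sqrt d\rfloor$ and split
$$\mathbb R^d=X_1\oplus\dots\oplus X_{K+1}\oplus U,\qquad X_j\cong\mathbb R^b.$$
The choice of $K$ gives $m=\dim U\ge d/2$ and $K\theta\le1/26$. Independently draw uniform unit vectors $v_j\in X_j$, Haar orthogonal matrices $O_j$ on $U$, and uniform $s_j\in\Gamma^m$.

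**The clients.** The hub has $\phi=0$. Its set fixes block $X_1$ to $-v_1$, fixes $X_2,\dots,X_K$ to zero, and leaves $X_{K+1}$ and $U$ free. Clients other than the hub and $1,\dots,K$ have the pair $(\{0\},0)$.

For client $j\in[K]$, consider points with $x$ in block $X_j$, $-x'$ in block $X_{j+1}$, $u$ in $U$, and zeros elsewhere. Write $t=\langle v_j,x\rangle$ and $t'=\langle v_{j+1},x'\rangle$. We define three pairs, using a set $\mathcal U_j\subseteq U$ specified below.

- *Asleep.* The constraints are $x,x'\in B$ and $\|u\|\le L$. The function is zero.
- *Awake.* The constraints are $x\in B(v_j)$, $x'\in B$, $u\in\mathcal U_j$ and $\|O_ju\|_\infty\le t+\theta$. The function is
$$\phi_j^{\rm aw}=\max\{0,\ \|O_ju-ts_j\|_\infty-3\theta\}.$$
- *True.* The constraints are the awake ones, with $x'\in B$ relaxed to $x'\in B(v_{j+1})$. The function is
$$\phi_j=\max\{\phi_j^{\rm aw},\ (t-t')/4-3\theta\}.$$

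**The staged run.** Run the method with client $1$ awake and clients $2,\dots,K$ asleep. Once client $j$ has answered $q$ calls while awake, it switches to its true pair and client $j+1$ wakes. Stop when the method halts or client $K$ has answered $q$ calls while awake.

Define
$$\mathcal U_j=\{u:\ |\langle y_U,u\rangle|\le L\|y_U\|\text{ for every query }y\text{ that client }j\text{ received while asleep}\}.$$
This set is fixed before it is first used. The true pairs now define an instance. We show that, with positive probability, the staged run is also the method's run on this instance.

**A good event.** Until client $j\ge2$ wakes, the run does not depend on $v_k,O_k,s_k$ for any $k\ge j$. The entire staged run is independent of $v_{K+1}$. By (1) and a union bound over at most $d^4$ events, the following hold with probability $1-o(1)$.

1. For every query $y$ to a sleeping client $j$, the block $y_{X_j}$ misses $v_j$, and
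$$\|O_jy_U\|_\infty\le L\|y_U\|/\sqrt m,\qquad|\langle y_U,O_j^\top s_j\rangle|\le L\|y_U\|.$$
2. For every query $y$ to a sleeping or awake client $j$, the block $y_{X_{j+1}}$ misses $v_{j+1}$.
3. If the method halts, the $X_{K+1}$-block of its output misses $v_{K+1}$.

Next condition on all random choices except $s_j$. The awake set of client $j$ is then fixed. While this client is awake, $s_j$ affects the run only through its answers. On its set, $t\le\theta$ implies
$$\|O_ju-ts_j\|_\infty\le t+\theta+|t|\le3\theta.$$
So Lemma B.2 applies, with $O_ju$ in place of $u$ and $\ell=3\theta$. With probability $1-o(1)$, all awake responses satisfy (4). Fix random choices for which this and properties 1–3 hold.

**Answers given while asleep are true.** For such a query $y$, let $\pi$ project each of the blocks $X_j$, $X_{j+1}$ and $U$ onto the span of the corresponding block of $y$. By (2) and the definition of $\mathcal U_j$, it maps both the asleep set and the true set into the asleep set.

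By Lemma B.1, the asleep response is fixed by $\pi$. Therefore
$$|t|,|t'|\le\delta^2,\qquad\|O_ju\|_\infty\le L^2/\sqrt m\le2\delta^2\le t+\theta.$$
Also $u\in\mathcal U_j$, because $\|u\|\le L$. The response thus lies in the true set, and $\phi_j$ vanishes there. By Lemma B.1, the answers agree.

**Answers given while awake are true.** Now let $\pi$ act only on $X_{j+1}$. It maps the awake and true sets into the awake set, and it preserves $\phi_j^{\rm aw}$. So the awake response has $|t'|\le\delta^2$.

If $t\le\theta$, then $(t-t')/4-3\theta<0$. If $t>\theta=3\delta^2$, then (4) gives
$$(t-t')/4\le t/3\le\|O_ju-ts_j\|_\infty.$$
In both cases $\phi_j=\phi_j^{\rm aw}$ at the response, and Lemma B.1 applies again. Because the method is deterministic, the staged run is an initial segment of its run on the true instance.

**The optimum reveals $v_{K+1}$.** Give client $j$ the point $x=v_j$, $x'=v_{j+1}$, $u=O_j^\top s_j$. Property 1 ensures that $u\in\mathcal U_j$. The other constraints hold, and $\phi_j=0$. The intermediate blocks cancel in the sum, and the hub can cancel the rest. The squared norms total at most $d^4$, so this is a planted solution.

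Let $t_j,t_j'$ be the values of $t,t'$ at the optimal responses. Let $g$ be the $X_{K+1}$-block of the hub's response, and put $t_{K+1}=\langle v_{K+1},g\rangle$. By (5),
$$t_1\ge1-1/d,\qquad t_j'\ge t_j-12\theta-4/d,\qquad t_{j+1}\ge t_j'-1/d,\qquad\|g\|\le1+1/d.$$
Hence $t_{K+1}\ge1-13K\theta\ge1/2$.

If the method halted before the last stage ended, property 3 and Lemma B.3 would make its output incorrect. So all $K$ stages are completed, which gives the required subsequence. ∎

### Proof of Corollary 5.3

(a) A method that always uses fewer than $K(q-1)\le d^2$ rounds satisfies the call limit of Theorem 5.2. Each stage of the subsequence occupies $q$ different rounds, and consecutive stages share at most one round. This is a contradiction.

(b) Suppose the preset sequence has length less than $qK(K+1)/2\le d^2$. Take any $K$ clients and order them as follows. From the current position in the sequence, choose the unused client whose next $q$ occurrences finish last, or never finish, and advance to that position. With $r$ unused clients, this advances at least $rq$ positions. The resulting pattern does not fit in the sequence, contradicting Theorem 5.2. ∎

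## D Lower bound for randomized methods

Here the lock uses a public cube in place of the query-dependent set $\mathcal U_j$. Each link of the relay is hidden among many clients with public addresses.

Set $b=\lfloor d^{2/3}\rfloor$, $n=\lfloor d^{8/3}\rfloor$ and $K=\lfloor1/(300\delta)\rfloor$. Thus $K=\Theta(d^{1/3}/\sqrt{\log d})$.

**Lemma D.1 (Addresses).** There are unit vectors $e_1,\dots,e_n\in\mathbb R^b$ with $|\langle e_a,e_{a'}\rangle|\le\delta$ for $a\ne a'$, such that every $y\in\mathbb R^b$ misses all but at most $b$ of them.

*Proof.* Draw the vectors independently and uniformly. By (1), the first property fails with probability at most $2n^2d^{-20}$.

Take a $(\delta/2)$-net of the unit sphere of size at most $(1+4/\delta)^b\le d^b$. For a net point $y$, (1) gives $\Pr[|\langle e_a,y\rangle|>\delta/2]\le2d^{-5}$. The probability that some net point has $b$ such addresses is at most $d^b(2nd^{-5})^b=o(1)$. Approximating a unit vector by a net point gives the second property. ∎

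### Proof of Theorem 5.4

Split $\mathbb R^d$ into $K+1$ layers and a remaining block $U$, which has dimension $m\ge d/2$. Each layer consists of one *mass* coordinate, an *address* block $\mathbb R^b$ and a *key* block $\mathbb R^b$. For each layer $j$, independently draw a uniform $a_j\in[n]$, a uniform unit key $v_j$ and a uniform $s_j\in\Gamma^m$.

**The clients.** We use a hub and clients $(j,a)\in[K]\times[n]$, at most $d^3$ in total. All others have the pair $(\{0\},0)$.

The hub has $\phi=0$. Its set fixes layer $1$ to $-(1,e_{a_1},v_1)$ and each of layers $2,\dots,K$ to $(-1,0,0)$. It leaves layer $K+1$ and $U$ free.

Points of client $(j,a)$ have $(t,te_a,x)$ in layer $j$, $(0,-p,-x')$ in layer $j+1$, $u$ in $U$, and zeros elsewhere. Its *asleep* pair has the zero function and the constraints
$$t\ge0,\qquad x,p,x'\in tB,\qquad\|u\|_\infty\le t.$$
For $a\ne a_j$, this is the client's actual pair.

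For the *path client* $(j,a_j)$, write
$$r=\langle v_j,x\rangle,\qquad P=\langle e_{a_{j+1}},p\rangle,\qquad Q=\langle v_{j+1},x'\rangle,\qquad\ell=3(t-r)+2\theta.$$
It has two further pairs.

- *Awake.* Relax $x\in tB$ to $x\in tB(v_j)$. The function is
$$\phi_j^{\rm aw}=\max\{0,\ \|u-ts_j\|_\infty-\ell\}.$$
- *True.* Also relax the outputs to $p\in tB(e_{a_{j+1}})$ and $x'\in tB(v_{j+1})$. The function is
$$\phi_j=\max\{\phi_j^{\rm aw},\ (t-P)/4-\ell,\ P-Q-2\delta^2t\}.$$

The instance gives each path client its true pair. Its distribution does not depend on the method.

**The staged run.** Let the method use at most $T=K(q-1)N/(2\tau)$ rounds, and order the calls within each round by client index. Define the staged run along the path clients as in Appendix C. Each of the following events has probability $1-o(1)$.

1. *Each path client receives at most $d^{3/2}$ calls.* Its expected number of participations is at most $Kq/2$, so this follows from the Chernoff bound.

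2. *The last stage is not completed.* The client that is awake at the start of a round participates with conditional probability $\tau/N$. Completing all stages requires at least $K(q-1)$ such events in at most $T$ rounds. This is at least twice the mean of the dominating binomial variable, so the Chernoff bound applies again.

3. *Queries miss the secrets.* This means that queries to a sleeping path client $j$ miss $v_j$, that queries to a sleeping or awake path client $j$ miss $e_{a_{j+1}}$ and $v_{j+1}$, and that the output misses $v_{K+1}$, each in the relevant block.

   A sleeping path client answers exactly as it would if it were off the path. So the run before layer $j\ge2$ wakes is independent of $(a_k,v_k,s_k)$ for all $k\ge j$, and the entire staged run is independent of $(a_{K+1},v_{K+1})$. The keys are then handled by (1). For the addresses, condition on $a_j$ and apply Lemma D.1 to the first $d^{3/2}$ calls to that path client. The total failure probability is at most $Kd^{3/2}b/n=o(1)$.

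4. *All awake responses satisfy (4).* On the awake set we have $r\le t$. Hence $\ell\ge2\theta$, while $\|u-ts_j\|_\infty\le2t$. Moreover, $\ell$ is $6$-Lipschitz. Lemma B.2 therefore applies.

**The staged answers are true.** Assume these four events.

For a query to a sleeping path client, let $\pi$ project the blocks containing $x,p,x'$ onto the spans of the corresponding query blocks. By (2) and Lemma B.1, the asleep response has $|r|,|P|,|Q|\le\delta^2t$. Then $\ell\ge2t$, and every term of $\phi_j$ is nonpositive.

For a query to an awake path client, let $\pi$ act only on the blocks containing $p,x'$. The awake response has $|P|,|Q|\le\delta^2t$. So the last term of $\phi_j$ is nonpositive, and $(t-P)/4-\ell\le t/3-\ell$. This quantity is negative when $t\le\theta$. Otherwise it is at most $\phi_j^{\rm aw}$, by (4).

In both cases, Lemma B.1 shows that the staged answer is the true answer. The actual run thus coincides with the staged run, and its output misses $v_{K+1}$.

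**The optimum reveals $v_{K+1}$.** Give path client $j$ the point
$$t=1,\qquad x=v_j,\qquad p=e_{a_{j+1}},\qquad x'=v_{j+1},\qquad u=s_j.$$
Give the other clients zero, and let the hub cancel the sum. This is a planted solution.

Consider the optimal responses. Use the subscript $j$ for the values of path client $j$, and put $P_0=Q_0=1$. By (5), the masses $t$ of the clients in each layer sum to at most $1+1/d\le2$.

An off-path client of mass $t$ contributes at most $\delta t$ in absolute value in direction $e_{a_j}$, and likewise in direction $v_j$. Only clients of layers $j-1$ and $j$ contribute. Therefore (5) gives
$$|t_j-P_{j-1}|\le5\delta,\qquad|r_j-Q_{j-1}|\le5\delta.$$
The last term of $\phi_j$ gives $P_j-Q_j\le4\delta^2+1/d\le\delta$, and this inequality is trivial for $j=0$. It follows that $t_j-r_j\le11\delta$ and $\ell_j\le34\delta$. The middle term of $\phi_j$ now gives
$$P_j\ge t_j-4\ell_j-4/d\ge P_{j-1}-142\delta.$$

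Let $g$ be the last key block of the hub's response. Then $\|g\|\le1+2/d\le2$, and
$$\langle v_{K+1},g\rangle\ge Q_K-3\delta\ge1-142K\delta-4\delta\ge1/2.$$
By Lemma B.3, the method fails with probability $1-o(1)$. Finally, $T=\Theta((N/\tau)d^{4/3}/\sqrt{\log d})$. ∎

## E Remaining proofs

### Proof of Theorem 4.1

We use three standard facts about a random vector $\xi\in\mathbb R^k$ with density proportional to $e^{-V}$, where $V$ is convex and may take the value $+\infty$.

- Its marginals are log-concave [15].
- Every closed halfspace containing $\mathbb E\xi$ has probability at least $1/e$ [15].
- $\mathbb EV(\xi)\le\inf V+k$ [16].

Let $Z_G$ and $Z_F$ be the averages of $e^{-\lambda\hat G}$ over $Y$ and of $e^{-\lambda\hat F}$ over $W$. We track $\Phi=\log Z_G+\log Z_F$.

Since $\|\nabla f_i^*(0)\|\le\|w^*\|+\|y_i^*\|/\alpha\le2D^2$, the initial models satisfy $\hat G(y)+\hat F(w)\ge-4ND^3$ on $Y\times W$. Thus $\Phi\le4$ initially.

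**Each call lowers $\Phi$.** Suppose client $i$ is called. Its two new minorants, evaluated at $\bar y_i$ and $\bar w$ respectively, sum to $\langle\bar y_i,\bar w\rangle$. So one of them exceeds the old model at the mean by at least $20d/\lambda$. We treat the case where this is the minorant $h$ of $f_i^*$. The other case is identical, with $w$ in place of $y_i$.

The marginal density of $y_i$ is proportional to $e^{-\lambda\hat g_i-V_i}$ for some convex $V_i$ on $\mathbb R^d$. The third fact, together with Jensen's inequality for $V_i$, gives
$$\mathbb E\hat g_i(y_i)-\hat g_i(\bar y_i)\le d/\lambda.$$
Let $h_0$ be an affine minorant of $\hat g_i$ that is tight at $\bar y_i$. Markov's inequality gives $\Pr[\hat g_i-h_0\ge10d/\lambda]\le1/10$. The second fact gives $\Pr[h-h_0\ge20d/\lambda]\ge1/e$.

The model therefore rises by at least $10/\lambda$ on a set of probability at least $1/4$. This multiplies $Z_G$ by at most $4/5$, while $Z_F$ does not increase.

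**Each doubling raises $\Phi$ by $O(Nd)$.** Let $\Delta=-\min_Y\hat G-\min_W\hat F$. The dimensions of $Y$ and $W$ sum to $Nd$, and $\sum_i\bar y_i=0$. Whenever step 4 is reached, the third fact and Jensen's inequality give
$$\Delta\le-\hat G(\bar y)-\hat F(\bar w)+\frac{Nd}\lambda=\sum_ic_i+\frac{Nd}\lambda\le\frac{41Nd}\lambda.\tag{6}$$
Doubling $\lambda$ raises $\Phi$ by at most $\lambda\Delta\le41Nd$. There are $O(\log(NdD))$ doublings.

**$\Phi$ is bounded below.** We always have $\lambda\le164NdD^3$. Put $r=(164NdD^4)^{-1/2}$. On the balls of radius $r$ around $y^*$ in $Y$ and around $w^*$ in $W$, smoothness gives
$$\hat G(y)+\hat F(w)\le G(y)+F(w)\le NDr^2.$$
Hence $\Phi\ge-N-Nd\log(2\sqrt ND/r)$. The three estimates together bound the number of calls by $O(Nd\log(NdD))$.

**The output is accurate.** At termination, (6) gives $\Delta\le1/(2D^3)$. Also $\min_Y\hat G\ge G(y^*)-\Delta$, because $\min_W\hat F\le F(w^*)$. The multiplier $w$ exists by Slater's condition. With the corresponding sign convention, it satisfies
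$$G(y)-\Big\langle w,\sum_iy_i\Big\rangle\ge\min_Y\hat G\ge G(y^*)-\Delta\qquad\text{whenever }\|y\|\le2\sqrt ND.$$
Take $y=y^*+(v,0,\dots,0)$ with $\|v\|=D^{-2}$. Smoothness gives $\langle w-w^*,v\rangle\le\Delta+D\|v\|^2/2\le D^{-3}$. Maximizing over $v$ yields $\|w-w^*\|\le1/D$. ∎

### Proof of Proposition 5.1

We adapt the direct-sum construction of [5] to the conjugates. Work in the direct sum of $N$ copies of $\ell_2$, and write $y^i$ for the $i$-th block. Let $A$ be the tridiagonal operator with diagonal entries $2$ and off-diagonal entries $-1$. Put $\gamma=(1/\alpha-1/\beta)/4$, and define
$$f_i^*(y)=\frac{\|y\|^2}{2\beta}+\frac\gamma2\langle y^i,Ay^i\rangle-\gamma\,(y^i)_1.$$
Since $0\preceq A\preceq4I$, each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth.

Let $x$ be block $i$ of $w^*$. Block $i$ of $y_j^*$ equals $\beta x$ for $j\ne i$, so block $i$ of $y_i^*$ is $h=-(N-1)\beta x$. The condition $\nabla f_i^*(y_i^*)=w^*$ becomes
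$$Ah+\nu h=(1,0,0,\dots),\qquad\nu=\frac{4N}{(N-1)(\kappa-1)}\le\frac8{\kappa-1}.$$
Its solution is $h_k=\rho^k$, where $\rho\in(0,1)$ satisfies $\rho+1/\rho=2+\nu$. In particular, $\log(1/\rho)\le\sqrt\nu$.

For a span method, only a call to client $i$ can extend the support in block $i$, and it does so by at most one coordinate. If client $i$ receives $k_i$ calls, then $\sum_ik_i\le\tau T$. Jensen's inequality gives
$$\frac{\|w-w^*\|^2}{\|w^*\|^2}\ge\frac1N\sum_i\rho^{2k_i}\ge\rho^{2\tau T/N},$$
which proves the claim. ∎
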